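# GSLasso: Nearly Minimax Regression with High Missing Rate on Generic Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each entry of an $n\times p$ design is observed independently with probability $\rho$ and the covariance is unknown, the worst-case squared error of $s$-sparse regression is of order $s\log p/N$, where $N=n\rho^2$. We determine how much of this cost remains for typical coefficient vectors. Let the coefficients have random positions and signs, $\ell_2$ norm at most $1$, and magnitudes at most $a\in[s^{-1/2},1]$. Let the noise be standard Gaussian, and let the design be Gaussian with any unknown covariance whose variances are at most $1$ and whose eigenvalues are at least $1/2$. If $N\ge\log^2(np)$ and $\rho p\ge\log(np)$, the minimax risk is, up to a factor of order $\log^3(np)$,
$$
\min\Big\{1,\ \frac{s}{n\rho}+\frac{sa^2}{N}+\frac{s}{\sqrt{N(N+p)}}\Big\}.
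$$
A Lasso with a convex covariance correction attains this rate. When $a\asymp s^{-1/2}$, $p\ge n$ and $\rho s\ge1$, it equals the rate for a known covariance. Irrelevant variables are essential to the improvement: an oracle that knows the support and discards the other columns cannot beat $\min\{1,s/N\}$.

## 1 Introduction

The Lasso [14] is a standard tool for regression with many candidate variables. In sensor logs, surveys and maintenance records, most entries of the design may be absent. A basic question is how high a missing rate sparse regression can tolerate.

If each entry is observed with probability $\rho$, a variable is seen about $n\rho$ times, but a pair of variables is seen together only about $N=n\rho^2$ times. Wang et al. [16] obtained squared error $s\log p/(n\rho)$ when the design covariance is known and $s\log p/N$ when it is not. They conjectured that the second rate is optimal, and Risebrow and Berrett [12] recently proved a matching lower bound. In the worst case, therefore, each pair must be observed together more than $s$ times.

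The HMLasso of Takada, Fujisawa and Nishikawa [13] suggests looking beyond the worst case. It corrects the pairwise covariance matrix in a weighted Frobenius norm, whereas CoCoLasso [6] uses the max norm. Its theory bounds the average squared error of the covariance entries. In its experiments, the Frobenius norm gave better regression estimates, and raising the dimension did no harm. An average over entries is the relevant quantity when the coefficients are in a typical position relative to the design. This leads us to ask for the best accuracy attainable for typical coefficients when the covariance is unstructured.

We answer this question up to logarithmic factors. Typical means that the positions and signs of the coefficients are random. We assume independent missingness at a known common rate, a lower bound on the covariance eigenvalues, $N\ge\log^2(np)$ and $\rho p\ge\log(np)$. Our contributions are the following.

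- We give a convex Lasso-type method and bound its error for designs with sub-Gaussian coordinates. We assume no sparsity, factor structure or bound on the largest eigenvalue of the covariance. The bound can tend to zero when $N\ll s$.
- We prove a lower bound for Gaussian designs that matches up to a factor of order $\log^3(np)$. For coefficients of size $O(s^{-1/2})$, with $p\ge n$ and $\rho s\ge1$, the risk is $s/(n\rho)$ up to this factor. This improves the worst-case rate by a factor of $1/\rho$, apart from logarithms.
- We prove that the improvement requires the irrelevant variables. When $\rho s\ge1$, an estimator that knows the support and uses only those columns has risk at least of order $\min\{1,s/N\}$.

For example, take $p=n$, $s=\sqrt n$, coefficients of equal magnitude, and $\rho=n^{-\alpha}$. Consistency for every support requires $\alpha<1/4$. Consistency for all but a vanishing fraction of signed supports holds for every $\alpha<1/2$.

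Section 2 reviews earlier work and introduces the method. Section 3 states the results, and the Appendix proves them.

### Notations

For a matrix $A$, we write $\|A\|$ for the operator norm, $\|A\|_{\rm F}$ for the Frobenius norm, $\|A\|_{\max}$ for the largest absolute entry, and $\|A\|_{\rm col}=\max_j\|Ae_j\|_2$. The symbol $\odot$ denotes the entrywise product, and $\succeq$ the positive semidefinite (PSD) order. Throughout,
$$
N=n\rho^2,\qquad L=\log(np).
$$
The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the constant $K$ in Assumption 1. For Gaussian designs they are universal.

## 2 Methods

### 2.1 Problem Formulation

Let $y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ has i.i.d. rows with second moment matrix $\Sigma$. We observe $y$, a mask $\Omega\in\{0,1\}^{n\times p}$ with i.i.d. Bernoulli$(\rho)$ entries, and $Z=\Omega\odot X$. The aim is to estimate $\beta$ in the $\ell_2$ norm.

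We use the generic sparse model of Candès and Plan [2], with the magnitudes assigned to positions at random.

**Definition 1.** Let $b\in[0,\infty)^s$ be fixed. A *generic vector with magnitudes $b$* is
$$
\beta=\sum_{i=1}^s\xi_ib_ie_{J_i},
$$
where $(J_1,\dots,J_s)$ is uniform over tuples of distinct indices and the $\xi_i$ are independent uniform signs. The positions and signs are independent of each other and of $(X,\Omega,\varepsilon)$.

The covariance and the magnitudes may be chosen adversarially. They are fixed before the positions and signs are drawn.

### 2.2 Review of Existing Methods

Unbiased estimates of $\Sigma$ and $\Sigma\beta$ are
$$
\hat\Sigma=\frac{Z^\top Z-(1-\rho)\,{\rm diag}(Z^\top Z)}{n\rho^2},\qquad
\hat\gamma=\frac{Z^\top y}{n\rho}. \tag{1}
$$
The pairwise matrix $\hat\Sigma$ can be indefinite. Loh and Wainwright [10] use it in a nonconvex program, and [12, 16] use it in a Dantzig selector. CoCoLasso and HMLasso project it onto the PSD cone. Imputation by conditional means works when those means are known or can be learned from a structured model [4]. For an unknown unstructured covariance, the best rate in these works is $s\log p/N$. For dense $\beta$, which corresponds to $s=p$, the rate is $p/N$ [12].

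Several ideas from elsewhere enter our approach. Random supports have been used with complete data to weaken design conditions [2] and to remove computational obstacles [3]. Chatterjee [5, Theorem 2.8] showed that spectral truncation estimates any PSD matrix with bounded entries in mean square. Projecting one half of the data onto eigenvectors of the other half goes back to McSherry [11]. Under factor models, spectral and entrywise estimates are combined in [7], and auxiliary variables are shown to help covariance estimation in [9]. Our covariance step adapts these tools. The new results are the regression rate and its lower bounds.

### 2.3 Proposed Method: GSLasso

Set
$$
\eta=\sqrt{\frac LN},\qquad
\tau=\frac{L^2p}{n\rho}+L\sqrt{\frac pN}.
$$
Split the rows into two halves, and let $\hat\Sigma_1,\hat\Sigma_2$ be the pairwise matrices of the halves. Let $P$ project onto the eigenvectors of $\hat\Sigma_1$ with the $\min\{p,\lfloor p/\tau\rfloor\}$ largest eigenvalues. Given a lower bound $\kappa>0$ on the eigenvalues of $\Sigma$, define
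$$
\tilde\Sigma\in\mathop{\rm argmin}_{\Gamma\succeq\kappa I}\ 
\max\Big\{\frac{\|\Gamma-\hat\Sigma\|_{\max}}{\eta},\ \frac{\|\Gamma-P\hat\Sigma_2\|_{\rm col}}{\sqrt\tau}\Big\}, \tag{2}
$$
$$
\hat\beta=\mathop{\rm argmin}_{u\in\mathbb R^p}\ \frac12u^\top\tilde\Sigma u-\hat\gamma^\top u+\lambda\|u\|_1. \tag{3}
$$
We call this the generic-support Lasso, or GSLasso.

The first term in (2) is the CoCoLasso criterion. The second controls the average squared error within each column, so it is a columnwise counterpart of the HMLasso criterion.

The constraint $\Gamma\succeq\kappa I$ has a statistical role as well as a computational one. Restricted eigenvalue arguments for $\hat\Sigma$ need $N\gtrsim s\log p$. The constraint gives (3) curvature at every sample size.

### 2.4 Comparison Using a Simple Example

The following informal comparison explains the two terms of (2).

First let $\Sigma=(I+uu^\top)/2$ with $u\in\{\pm1\}^p$ unknown. The case $u=(1,\dots,1)^\top$ is the main simulation design of [13]. Each off-diagonal entry of $\hat\Sigma$ rests on about $N$ samples. However, each sample contains about $\rho p$ measurements of the common factor. When $p$ is large, the loading of a variable can be estimated from all $n\rho$ samples that contain it. The projection $P$ performs this pooling, mostly by using variables outside the support.

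Now let the variables form strongly correlated pairs, independent of one another. When $p\gg N$, the spectrum of $\hat\Sigma$ does not reveal this structure. The max norm reveals it as soon as $N\gg L$.

A general covariance may contain correlations that neither term detects. We show that they are too small or too rare to have much effect on a generic vector whose magnitudes are spread out.

### 2.5 Algorithms

The method consists of one eigendecomposition, the semidefinite program (2), and the strongly convex Lasso (3). Our proofs only need a feasible point of (2) whose objective is within $1$ of the minimum. Each step can therefore be solved to the required accuracy in polynomial time. Since $\tilde\Sigma$ does not involve $y$, it can be reused for other responses.

## 3 Theoretical Properties

We first bound the error of GSLasso and then show that no estimator does substantially better. Each result is followed by a sketch, and full proofs are in the Appendix.

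### 3.1 Preliminaries

**Assumption 1.** The design, mask and noise are independent. The rows of $X$ are i.i.d., with
$$
\Sigma\succeq\kappa I,\qquad \Sigma_{jj}\le1,\qquad E\exp(X_{ij}^2/K^2)\le2 .
$$
The $\varepsilon_i$ are i.i.d. and centered, with $E\exp(\varepsilon_i^2/(K\sigma)^2)\le2$.

**Assumption 2.** $N\ge L^2$ and $\rho p\ge L$.

The tail condition concerns single coordinates only. Assumption 2 asks that, on average, a pair is observed $L^2$ times and a sample has $L$ observed entries.

The upper bound uses genericity only through the following inequality.

**Proposition 1.** *If $\beta$ is generic with magnitudes $b$, then for every $u\in\mathbb R^p$ and $t>0$, with probability at least $1-2e^{-t}$,*
$$
|u^\top\beta|\lesssim\|b\|_2\|u\|_2\sqrt{t/p}+t\,\|b\|_\infty\|u\|_\infty .
$$

### 3.2 Statistical Properties

**Proposition 2.** *Under Assumptions 1 and 2, with probability at least $1-C(np)^{-2}$,*
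$$
\|\tilde\Sigma-\Sigma\|_{\max}\lesssim\eta,\qquad
\frac1p\|\tilde\Sigma-\Sigma\|_{\rm col}^2\lesssim v:=\frac{L^2}{n\rho}+\frac{L}{\sqrt{N(N+p)}} .
$$

*Sketch of proof.* Since ${\rm tr}\,\Sigma\le p$, at most $p/\tau$ eigenvalues exceed $\tau$. The projection $P$ captures them, and each column of $P\hat\Sigma_2$ has squared bias and variance $O(\tau)$. Hence $\Sigma$ has objective $O(1)$ in (2). ∎

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $\beta$ is generic with magnitudes $b\in[0,\infty)^s$. Define*
$$
\lambda_0^2=\frac{L\sigma^2+L^3\|b\|_2^2}{n\rho}+\frac{L^3\|b\|_\infty^2}{N}+\frac{L^2\|b\|_2^2}{\sqrt{N(N+p)}} .
$$
*With probability at least $1-C(np)^{-2}$, for all $\lambda\ge C\lambda_0$,*
$$
\|\hat\beta-\beta\|_2\le2\lambda\sqrt s/\kappa .
$$

*Sketch of proof.* Apart from the noise, $\hat\gamma-\tilde\Sigma\beta$ is the product of $\beta$ with a matrix independent of $\beta$. Propositions 1 and 2 bound its coordinates, and strong convexity completes the argument. ∎

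The theorem can also be read for fixed coefficients. By Markov's inequality, for each design distribution and each $b$, all but a fraction $C/(np)$ of the signed placements satisfy the bound with probability at least $1-1/(np)$.

For the lower bounds, let the rows be $\mathcal N(0,\Sigma)$ and the noise be $\mathcal N(0,1)$. For $s^{-1/2}\le a\le1$, put
$$
\mathcal C=\{\Sigma:\Sigma\succeq I/2,\ \max_j\Sigma_{jj}\le1\},\qquad
\mathcal B=\{b\in[0,\infty)^s:\|b\|_2\le1,\ \|b\|_\infty\le a\}.
$$
The risk of an estimator $\check\beta$ is
$$
\mathcal R(\check\beta)=\sup_{\Sigma\in\mathcal C}\ \sup_{b\in\mathcal B}\ E\|\check\beta-\beta\|_2^2,
$$
where the expectation includes the generic placement of $b$. Our main result is the following.

**Theorem 4.** *There is a universal $p_0$ such that, if $p\ge p_0$, $2\le s\le p$ and Assumption 2 holds, then*
$$
c\min\{1,\psi\}\le\inf_{\check\beta}\mathcal R(\check\beta)\le C\min\{1,L^3\psi\},
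$$
*where*
$$
\psi=\frac{s}{n\rho}+\frac{sa^2}{N}+\frac{s}{\sqrt{N(N+p)}} .
$$
*GSLasso, suitably tuned and projected onto the unit ball, attains the upper bound.*

*Sketch of proof.* The first term is necessary even when $\Sigma=I$ is known. For the second, we make a small coefficient hard to distinguish from a weak correlation with a variable that has a large coefficient. The third term follows from the next theorem. ∎

**Theorem 5.** *Assume the conditions of Theorem 4. Suppose that $\check\beta$ is told $S=\{J_1,\dots,J_s\}$, but sees only $y$ and the columns of $(Z,\Omega)$ in a set $D\supseteq S$. Let $D$ be determined by $S$ and have size $q$, with $\rho q\ge1$. Then*
$$
\mathcal R(\check\beta)\ge c\min\Big\{1,\frac{s}{\sqrt{N(N+q)}}\Big\}.
$$
*In particular, $\mathcal R(\check\beta)\ge c\min\{1,s/N\}$ if $q=s$ or $q\le N$.*

*Sketch of proof.* Draw a covariance with about $\sqrt{N(N+q)}$ random factors. Flip the sign of a small coefficient, and move the loadings so that the variance of $y$ is unchanged and $\Sigma\beta$ is nearly unchanged. This barely alters the prior on the loadings or the law of the data. ∎

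The worst-case lower bounds in [12, 16] choose $\Sigma$ and $\beta$ together. That is not allowed here, and our constructions use priors under which the two are independent.

Theorems 4 and 5 have four consequences.

**The covariance need not be known.** We can rewrite the rate as
$$
\psi\asymp\frac{s}{n\rho}\Big(1+\frac{a^2}{\rho}+\min\Big\{\frac1\rho,\sqrt{\frac np}\Big\}\Big).
$$
If $a^2\lesssim\rho$ and $p\gtrsim n$, this is the known-covariance rate $s/(n\rho)$.

**Irrelevant variables help.** With the other parameters fixed, $\psi$ decreases in $p$. If $p\ge n$, $a\asymp s^{-1/2}$, $\rho s\ge1$ and $s\le N$, then GSLasso beats every estimator restricted to the true columns by a factor of at least $c/(\rho L^3)$.

**The critical sample size changes.** For $a\asymp s^{-1/2}$, define
$$
n_*=\frac s\rho+\frac{1+s^2/p}{\rho^2}.
$$
Under the conditions of Theorem 4, the minimax risk tends to zero if $n/(L^6n_*)\to\infty$, and only if $n/n_*\to\infty$. The worst case needs $n\gg s/\rho^2$.

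**Both generic placement and spread-out magnitudes are needed.** If $a=1$, then $\psi\asymp s/N$ even for a random support. Conversely, fix the support and suppose $\rho s\ge1$. The columns outside the support can then be made independent noise. The proof of Theorem 5 conditions on the positions, so with $q=s$ it gives the bound $c\min\{1,s/N\}$ even for $a=s^{-1/2}$.

## 4 Conclusion

We determined, up to logarithmic factors, the minimax risk of sparse regression with independently missing entries, generic coefficients, and an unstructured covariance bounded from below. For spread-out coefficients in high dimension, the risk is governed by how often each variable is observed rather than each pair. A PSD correction followed by the Lasso attains this risk.

The bounds differ by a factor of order $L^3$, so the guaranteed improvement concerns high missing rates, and we have not tested the method numerically. Known unequal observation rates can be thinned to their minimum, but their optimal treatment remains open. Prediction error and exact support recovery also remain open.

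## Appendix: Proofs

### A.1 Proof of Proposition 1

A random permutation of a fixed list is negatively associated [8]. Hence, for nonnegative increasing functions $f_i$,
$$
E\prod_if_i(|u_{J_i}|)\le\prod_iEf_i(|u_{J_i}|).
$$
Let $|\theta|\le1/(\|b\|_\infty\|u\|_\infty)$. Since $\cosh x\le1+x^2$ for $|x|\le1$,
$$
Ee^{\theta u^\top\beta}=E\prod_i\cosh(\theta b_i|u_{J_i}|)
\le\prod_i\Big(1+\frac{\theta^2b_i^2\|u\|_2^2}{p}\Big)
\le\exp\Big(\frac{\theta^2\|b\|_2^2\|u\|_2^2}{p}\Big).
$$
Chernoff's bound gives the claim. ∎

### A.2 Proof of Proposition 2

We may assume that $np$ exceeds a large constant.

**Step 1: entries.** Let $(x,\omega)$ be one row of $(X,\Omega)$. For $j\ne k$ and $m\ge2$, the $m$th absolute moment of $\omega_j\omega_kx_jx_k/\rho^2$ is at most $m!\,C^m(\rho^2)^{1-m}$. For $\omega_jx_jx_k/\rho$, including $j=k$, and for $\omega_jx_j\varepsilon/(\sigma\rho)$, it is at most $m!\,C^m\rho^{1-m}$. Bernstein's inequality and a union bound give, with probability at least $1-C(np)^{-2}$,
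$$
\|\hat\Sigma-\Sigma\|_{\max}\lesssim\eta,\qquad
\Big\|\frac{Z^\top X}{n\rho}-\Sigma\Big\|_{\max}\lesssim\sqrt{\frac L{n\rho}},\qquad
\Big\|\frac{Z^\top\varepsilon}{n\rho}\Big\|_\infty\lesssim\sigma\sqrt{\frac L{n\rho}} . \tag{4}
$$

**Step 2: truncation.** Put $w=\omega\odot x/\rho$. Each of $\hat\Sigma_1,\hat\Sigma_2$ is an average of copies of
$$
T=ww^\top-\Lambda,\qquad \Lambda=(1-\rho)\,{\rm diag}(w_1^2,\dots,w_p^2).
$$
We have $ET=\Sigma$, $Eww^\top\preceq\Sigma+I/\rho$ and $E\Lambda^2\preceq C\rho^{-3}I$.

Let $\mathcal A$ be the event that $\max_jx_j^2\le C_1L$ and $\sum_j\omega_j\le C_1\rho p$. Since $\rho p\ge L$, a large $C_1$ gives $\Pr(\mathcal A^c)\le(np)^{-40}$. Replacing each $T$ by $T1_{\mathcal A}$ changes the averages with probability at most $(np)^{-39}$. By Cauchy–Schwarz, it changes their means by at most $(np)^{-10}$ in Frobenius norm. This is negligible below because $\tau\ge1/n$. On $\mathcal A$,
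$$
\|w\|_2^2\le B:=C_1^2Lp/\rho .
$$

We use the matrix Bernstein inequality [15] in the following form. Suppose that a random matrix $V$ has dimensions at most $p$, that $\|V\|\le R$, and that $\|EVV^\top\|,\|EV^\top V\|\le\nu$. Then an average of at least $\lfloor n/2\rfloor$ independent copies is within
$$
C\big(\sqrt{\nu L/n}+RL/n\big)
$$
of $EV$ in operator norm, with probability at least $1-(np)^{-3}$.

**Step 3: bias of the projection.** Let $t=C_2\tau$ with $C_2\ge1$, let $H=(\Sigma+tI)^{-1/2}$, and take $V=HTH1_{\mathcal A}$. Then $\|V\|\le B/t$ and
$$
EV^2\preceq\frac{2B}{t}H(\Sigma+I/\rho)H+\frac2tH(E\Lambda^2)H
\preceq C\Big(\frac Bt+\frac{B}{\rho t^2}\Big)I .
$$
The last step uses $\rho^{-3}\lesssim B/\rho$. By the definition of $\tau$, both $LB/(nt)$ and $LB/(n\rho t^2)$ are at most $C/C_2$. For large $C_2$, matrix Bernstein therefore gives $\|H(\hat\Sigma_1-\Sigma)H\|\le1/2$. Equivalently,
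$$
\tfrac12(\Sigma-tI)\preceq\hat\Sigma_1\preceq\tfrac12(3\Sigma+tI). \tag{5}
$$

Let $r={\rm rank}\,P$ and $Q=I-P$. If $r<p$, the $(r+1)$th largest eigenvalue of $\Sigma$ is at most $p/(r+1)\le\tau$. The upper bound in (5) then gives $Q\hat\Sigma_1Q\preceq2tQ$, and the lower bound gives $Q\Sigma Q\preceq5tQ$. This also holds trivially if $r=p$. Hence, for all $j$,
$$
\|Q\Sigma e_j\|_2^2\le\|Q\Sigma^{1/2}\|^2\,\Sigma_{jj}\le5t . \tag{6}
$$

**Step 4: variance of the projection.** Condition on the first half of the data, which fixes $P$. Let $w^{(j)}$ be $w$ with its $j$th coordinate replaced by $x_j$. Then $Te_j=w_jw^{(j)}$. The vector $w^{(j)}$ is independent of $\omega_j$, and its second moment matrix is at most $\Sigma+I/\rho$. For $V=PTe_j1_{\mathcal A}$, it follows that
$$
E\|V\|_2^2\le\frac{C_1L}{\rho}E\|Pw^{(j)}\|_2^2\le\frac{C_1L}{\rho}\Big(p+\frac r\rho\Big),
\qquad \|V\|_2^2\lesssim\frac{L^2p}{\rho^3}.
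$$
Matrix Bernstein and a union bound over $j$ give
$$
\|P(\hat\Sigma_2-\Sigma)\|_{\rm col}^2\lesssim\frac{L^2p}{n\rho}+\frac{L^2r}{N}+\frac{L^4p}{n\rho N}\lesssim\tau . \tag{7}
$$
Here we used $r\le p/\tau$, $\tau^2\ge L^2p/N$ and $N\ge L^2$.

**Step 5: the correction.** By (4), (6) and (7), the feasible matrix $\Sigma$ has objective at most $C$ in (2). The same is then true of $\tilde\Sigma$. The triangle inequality gives $\|\tilde\Sigma-\Sigma\|_{\max}\lesssim\eta$ and $\|\tilde\Sigma-\Sigma\|_{\rm col}^2\lesssim\tau$. Therefore
$$
\frac1p\|\tilde\Sigma-\Sigma\|_{\rm col}^2\lesssim\min\Big\{\frac\tau p,\eta^2\Big\}
\le\frac{L^2}{n\rho}+L\min\Big\{\frac1{\sqrt{Np}},\frac1N\Big\}\lesssim v .\qquad∎
$$

### A.3 Proof of Theorem 3

Write
$$
\hat\gamma-\tilde\Sigma\beta=F\beta+\frac{Z^\top\varepsilon}{n\rho},\qquad
F=\frac{Z^\top X}{n\rho}-\tilde\Sigma .
$$
The matrix $F$ depends only on $(X,\Omega)$, so it is independent of $\beta$. By (4), Proposition 2 and the symmetry of $\tilde\Sigma-\Sigma$, every row $u$ of $F$ satisfies $\|u\|_\infty\lesssim\eta$ and $\|u\|_2^2/p\lesssim v$. Condition on $(X,\Omega,\varepsilon)$ and apply Proposition 1 to each row with $t=3L$. With the stated probability,
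$$
\|\hat\gamma-\tilde\Sigma\beta\|_\infty^2\lesssim Lv\|b\|_2^2+L^2\eta^2\|b\|_\infty^2+\frac{L\sigma^2}{n\rho}=\lambda_0^2 .
$$

Let $\lambda\ge\|\hat\gamma-\tilde\Sigma\beta\|_\infty$, $h=\hat\beta-\beta$ and $S={\rm supp}\,\beta$. Optimality in (3) gives $\tilde\Sigma\hat\beta=\hat\gamma-\lambda z$ for some $z\in\partial\|\hat\beta\|_1$. Since $h^\top z\ge\|h_{S^c}\|_1-\|h_S\|_1$,
$$
\kappa\|h\|_2^2\le h^\top\tilde\Sigma h=h^\top(\hat\gamma-\tilde\Sigma\beta)-\lambda h^\top z
\le2\lambda\|h_S\|_1\le2\lambda\sqrt s\,\|h\|_2 .\qquad∎
$$

### A.4 A Divergence Bound

For two Gaussian models $(\Sigma,\beta)$ and $(\Sigma',\beta')$, let $\Delta$ denote the difference between corresponding quantities. Write $\gamma=\Sigma\beta$.

**Lemma 6.** *Suppose that $\Sigma,\Sigma'\succeq I/2$, that $\|\beta\|_2,\|\beta'\|_2\le1$, and that $y$ has the same variance in both models. The laws of $y$ and the masked columns in $D$ satisfy*
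$$
{\rm KL}\lesssim N\|\Delta\Sigma_{DD}\|_{\rm F}^2+n\rho\Big(\sum_j(\Delta\Sigma_{jj})^2+\|\Delta\gamma\|_2^2\Big).
$$

*Proof.* For one sample $(x,y)$,
$$
{\rm Var}(u^\top x+ty)\ge\tfrac12\|u+t\beta\|_2^2+t^2\ge\tfrac14(\|u\|_2^2+t^2).
$$
Given the mask, the observed coordinates therefore have covariances $\Gamma,\Gamma'\succeq I/4$. The sum of the two directed divergences is
$$
\tfrac12{\rm tr}\big(\Gamma^{-1}(\Delta\Gamma)\Gamma'^{-1}(\Delta\Gamma)\big)\le8\|\Delta\Gamma\|_{\rm F}^2 .
$$
An off-diagonal entry of $\Sigma_{DD}$ appears in $\Gamma$ with probability $\rho^2$. A diagonal entry, or an entry of $\gamma_D$, appears with probability $\rho$. Average over the masks and sum over the samples. ∎

We also use Pinsker's inequality ${\rm TV}\le\sqrt{{\rm KL}/2}$ and the two-point bound
$$
E(\check\beta_j-\beta_j)^2+E'(\check\beta_j-\beta'_j)^2\ge\tfrac12(\beta_j-\beta_j')^2(1-{\rm TV}). \tag{8}
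$$
Finally, for $b\in\mathcal B$ and any random $\Sigma$ independent of $\beta$,
$$
\mathcal R(\check\beta)\ge E\big[1_{\{\Sigma\in\mathcal C\}}\|\check\beta-\beta\|_2^2\big]. \tag{9}
$$
Below, $c_0$ is a sufficiently small universal constant.

### A.5 Proof of Theorem 5

**The prior.** Set
$$
r=\big\lceil\sqrt{N(N+q)}\,\big\rceil,\qquad t^2=\frac{c_0}{r+s}.
$$
Let $b$ have $\lceil s/2\rceil$ entries equal to $s^{-1/2}$ and $\lfloor s/2\rfloor$ entries equal to $t$. Then $b\in\mathcal B$.

Let $\Sigma=I/2+UU^\top$, where $U\in\mathbb R^{p\times r}$ has i.i.d. $\mathcal N(0,1/(4r))$ entries. Since $r\ge N\ge\log^2p$, chi-square tail bounds give $\Pr(\Sigma\notin\mathcal C)\le pe^{-cr}\le1/8$ for $p\ge p_0$.

Condition on all positions, which fixes $D$. Choose a position $j$ with magnitude $t$, and condition on all signs except the one at $j$. Then
$$
\beta=\beta^0+\theta e_j,\qquad\theta=\pm t,\qquad\beta^0_j=0,\qquad\tfrac12\le\|\beta^0\|_2^2\le1 .
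$$
Let $\mathbb Q_\theta$ be the law of the data, averaged over $U$. We will show that ${\rm TV}(\mathbb Q_t,\mathbb Q_{-t})\le1/4$.

**Moving the loadings.** Let $G$ have the law of $U$, with rows $g_k$. Put
$$
\alpha=\beta^0/\|\beta^0\|_2^2,\qquad w=G^\top\beta^0 .
$$
Let $\bar w=w/\|w\|_2^2$ if $\|w\|_2\ge1/4$, and $\bar w=0$ otherwise. Then $\|\alpha\|_2\le\sqrt2$, $\|\bar w\|_2\le4$, and $w$ is independent of $g_j$. Define $U^\theta$ by its rows
$$
u_j=g_j-\frac\theta2\bar w,\qquad u_k=g_k-\theta\alpha_ku_j\quad(k\ne j).
$$

Shifting a $\mathcal N(0,I/(4r))$ vector by $\mu$ changes its law by at most $\sqrt r\|\mu\|_2$ in total variation. The map $G\mapsto U^\theta$ is a composition of two maps. The first shifts row $j$ by a function of the other rows, of norm at most $2t$. The second shifts the other rows by a function of row $j$. Applied to $G$, this second shift has expected Frobenius norm $t\|\alpha\|_2E\|g_j\|_2\le t$. Conditioning, data processing and the triangle inequality give
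$$
{\rm TV}\big({\rm law}(U^\theta),{\rm law}(U)\big)\le3t\sqrt r . \tag{10}
$$

**Comparing the models.** Fix $G$, and compare the models with loadings $U^\theta$ and coefficients $\beta^0+\theta e_j$, for $\theta=t$ and $\theta=-t$. Let $G_D$ consist of the rows of $G$ in $D$. We work on the event
$$
\mathcal G=\big\{\|w\|_2\ge1/4,\ \ \|g_j\|_2\le1,\ \ \|G_D\|\le1+\sqrt{q/r}\big\}.
$$
Standard Gaussian bounds give $\Pr(\mathcal G^c)\le3e^{-cr}$.

Since $\alpha^\top\beta^0=1$, we have $(U^\theta)^\top\beta=w$ for both signs. Thus ${\rm Var}(y)=1+\|\beta\|_2^2/2+\|w\|_2^2$ is the same in both models, and $\gamma=\beta/2+U^\theta w$. Using $u_j^\top w=g_j^\top w-\theta/2$, we obtain
$$
\Delta\gamma_j=0,\qquad\Delta\gamma_k=-2t\alpha_k\,g_j^\top w\quad(k\ne j).
$$
Expanding the squared row norms gives
$$
\Delta\Sigma_{jj}=-2t\,g_j^\top\bar w,\qquad
\Delta\Sigma_{kk}=-4t\alpha_k\,g_j^\top g_k-2t^3\alpha_k^2\,g_j^\top\bar w\quad(k\ne j).
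$$
Each of $g_j^\top w$, $g_j^\top\bar w$ and $g_j^\top g_k$ has second moment $O(1/r)$. Hence
$$
E\Big[1_{\mathcal G}\Big(\sum_k(\Delta\Sigma_{kk})^2+\|\Delta\gamma\|_2^2\Big)\Big]\lesssim\frac{t^2}{r}.
$$
On $\mathcal G$ we also have $\|U^\theta-G\|_{\rm F}\lesssim t$, so
$$
\|\Delta\Sigma_{DD}\|_{\rm F}^2\le\|U^t-U^{-t}\|_{\rm F}^2\big(\|U_D^t\|+\|U_D^{-t}\|\big)^2\lesssim t^2(1+q/r).
$$
Lemma 6 now yields
$$
E[1_{\mathcal G}{\rm KL}]\lesssim t^2\Big(N+\frac{Nq}{r}+\frac{n\rho}{r}\Big)\lesssim t^2r\le c_0,
$$
because $N\le r$ and $n\rho=N/\rho\le Nq\le r^2$. Together with (10) and Pinsker's inequality, this gives
$$
{\rm TV}(\mathbb Q_t,\mathbb Q_{-t})\le6t\sqrt r+3e^{-cr}+C\sqrt{c_0}\le\tfrac14 .
$$

**The risk.** Every test of the sign of $\theta$ errs with probability at least $3/8$. With probability at least $1/4$, therefore, both $|\check\beta_j-\beta_j|\ge t$ and $\Sigma\in\mathcal C$ hold. Summing over the positions with magnitude $t$ and using (9),
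$$
\mathcal R(\check\beta)\ge\lfloor s/2\rfloor\,t^2/4\gtrsim\min\{1,s/r\}.\qquad∎
$$

### A.6 Proof of Theorem 4

**Upper bound.** Apply Theorem 3 with $\kappa=1/2$ and $\sigma=1$. Choose $\lambda$ by replacing $\|b\|_2$ and $\|b\|_\infty$ with $1$ and $a$. Projection onto the unit ball does not increase the error, and it bounds the squared error by $4$. The failure event thus contributes $O((np)^{-2})=O(\psi)$.

For the lower bound, it suffices to treat the three terms of $\psi$ separately. The third is Theorem 5 with $q=p$.

**First term.** Take $\Sigma=I$ and all $b_i=t$, where $t^2=c_0/(n\rho+s)$. By Lemma 6, flipping one sign gives ${\rm KL}\lesssim n\rho t^2\le c_0$. Applying (8) at each position gives risk at least $cst^2\gtrsim\min\{1,s/(n\rho)\}$.

**Second term: the prior.** Set
$$
k=\lceil s/100\rceil,\quad m=\min\{k,\lceil a^{-2}\rceil\},\quad d=\lceil k/m\rceil,\quad
\theta^2=\frac{c_0}{N+sa^2},\quad t=\frac{a\theta}{2}.
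$$
Then $2k\le s$, $k\le p/50$, $k\le md\le2k$ and $d\le2sa^2$. Let $b$ have $m$ *large* entries equal to $a/2$, $k$ *small* entries equal to $t$, and zeros otherwise. Since $ma^2/4\le1/2$ and $kt^2\le c_0$, we have $b\in\mathcal B$. The positions of the zero entries do not affect $\beta$, and we ignore them.

Partition the indices into sets $A$ and $B$ with $|A|=\lfloor p/2\rfloor$. Draw $W\in\mathbb R^{A\times B}$ independently of $\beta$, with independent columns. Each column has $d$ labelled nonzero entries. They lie in uniformly random distinct rows and equal $\pm\theta$ with independent signs. Define the design by
$$
x_A=\zeta_A,\qquad x_B=W^\top\zeta_A+\zeta_B,\qquad\zeta\sim\mathcal N(0,\tfrac34I).
$$
If $\|W\|\le1/10$, the eigenvalues of $\Sigma$ lie in $[1/2,1]$, so $\Sigma\in\mathcal C$.

Consider a matrix of dimensions at most $p$ with independent signs $\pm\theta$ on a fixed pattern, having at most $d'$ entries in each row and column. Its expected norm is at most $C\theta\sqrt{d'+\log p}$ [1]. The row counts of $W$ are binomial with mean at most $2d$, so their expected maximum is $O(d+\log p)$. Since $N\ge\log p$, we get $E\|W\|\lesssim\sqrt{c_0}$, and hence
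$$
\Pr(\|W\|>1/10)\lesssim\sqrt{c_0}. \tag{11}
$$

**Second term: a swap.** A *configuration* lists the labelled positions and signs of the nonzero entries of $\beta$ and $W$. All configurations are equally likely. Call a nonzero entry of $W$ a *link* if its column is the position of a large coefficient.

Since $md\ge k$, we can assign to each small coefficient $i$ its own pair of labels $(h,e)\in\{1,\dots,m\}\times\{1,\dots,d\}$. Let $j$ be the position of small coefficient $i$, and let $l$ be the position of large coefficient $h$. If $l\in B$, let $j'$ be the row of entry $e$ in column $l$. Call $i$ *active* if all of the following hold:

- $j\in A$ and $l\in B$;
- $\beta_{j'}=0$;
- row $j$ contains no link, and row $j'$ contains exactly one.

The first condition has probability at least $1/4$. Given positions that satisfy it, the others fail with probability at most $(m+k+2md)/|A|\le6k/|A|\le1/2$. Thus $i$ is active with probability at least $1/8$.

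When $i$ is active, move small coefficient $i$ to position $j'$ and give it the value $W_{j'l}\beta_l=\pm t$. At the same time, move the link from row $j'$ to row $j$ and give it the value $\beta_j/\beta_l=\pm\theta$. After this swap $i$ is still active, and swapping again restores the configuration. The swap therefore preserves the prior on the event that $i$ is active.

Let $\mathcal F_i$ be the event that $i$ is active and that $\|W\|\le1/10$ both before and after the swap. This event is invariant under the swap, and (11) gives $\Pr(\mathcal F_i)\ge1/10$.

**Second term: the divergence.** We have
$$
y=\phi^\top\zeta_A+\beta_B^\top\zeta_B+\varepsilon,\qquad\phi=\beta_A+W\beta_B .
$$
The swap preserves $\phi$ and $\beta_B$. Viewed as functions of $(\zeta,\varepsilon)$, the response and all covariates other than $x_l$ are unchanged. The covariate $x_l$ keeps its variance and changes by
$$
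(\beta_j/\beta_l)\,\zeta_j-W_{j'l}\,\zeta_{j'} .
$$
On $\mathcal F_i$, it follows that $\|\Delta\Sigma\|_{\rm F}^2\lesssim\theta^2$, that $\Delta\Sigma$ has zero diagonal, and that only coordinate $l$ of $\gamma$ can change.

Let $\phi^\circ$ be the part of $W\beta_B$ contributed by small coefficients. Since $i$ is active,
$$
\phi_j=\beta_j+\phi_j^\circ,\qquad\phi_{j'}=W_{j'l}\beta_l+\phi_{j'}^\circ .
$$
Because $\beta_j^2/\beta_l=W_{j'l}^2\beta_l$, the leading terms in $\Delta\gamma_l$ cancel:
$$
|\Delta\gamma_l|=\tfrac34\big|(\beta_j/\beta_l)\phi_j-W_{j'l}\phi_{j'}\big|\le\theta\big(|\phi_j^\circ|+|\phi_{j'}^\circ|\big).
$$
Condition on $\beta$ with its labels and on the links. This determines $j$, $j'$ and whether $i$ is active, and it leaves the columns that enter $\phi^\circ$ independent. Each coordinate of $\phi^\circ$ has conditional second moment at most $kt^2\theta^2d/|A|\lesssim1/p$. Lemma 6 and $\rho p\ge1$ give
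$$
E[1_{\mathcal F_i}{\rm KL}]\lesssim N\theta^2+\frac{n\rho\,\theta^2}{p}\lesssim N\theta^2\le c_0 .
$$

**Second term: the risk.** The swap changes $\beta_j$ from $\pm t$ to $0$ and exchanges the roles of $j$ and $j'$. Averaging (8) over $\mathcal F_i$ yields
$$
E\Big[1_{\mathcal F_i}\big\{(\check\beta_j-\beta_j)^2+(\check\beta_{j'}-\beta_{j'})^2\big\}\Big]
\ge\frac{t^2}{2}\Big(\frac1{10}-C\sqrt{c_0}\Big)\ge\frac{t^2}{40}.
$$
In any configuration, the indices $j$ and $j'$ of the active small coefficients are all distinct. Summing over $i$ and applying (9),
$$
\mathcal R(\check\beta)\ge\frac{kt^2}{40}\gtrsim\frac{sa^2}{N+sa^2}\gtrsim\min\Big\{1,\frac{sa^2}{N}\Big\}.
$$
The three lower bounds together give $\mathcal R(\check\beta)\ge c\min\{1,\psi\}$. ∎
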